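# Localized and Extended States in Every Energy Interval: the Semi-infinite β-Ensemble with a Position-dependent Dyson Index

Claude

*Autonomous unpublished manuscript*

**Abstract.** The tridiagonal β-ensemble with $\beta=N^{-\gamma}$ has been proposed as a short-range model with independent entries in which localized and extended states share the same energies. We ask whether this can happen in a single infinite chain, where the two kinds of states mean point and continuous spectrum. We keep the i.i.d. Gaussian potential and the independent χ-distributed hopping, and let the Dyson index $\beta_n$ depend deterministically on position. For $\beta_n\to\beta\in(0,\infty)$ we find all deterministic decay laws. The weight of an eigenstate on the sites $n,\dots,2n$ can be made $n^{1/2-\lambda(E)+o(1)}$ exactly when the Borel function $\lambda$ is, up to a null set, even and at least $1/\beta$. Consequently, point and singular continuous spectrum can be made to coexist almost surely in every energy interval if and only if $\beta\ge2$. Absolutely continuous spectrum requires $\sum_n1/(n\beta_n)<\infty$. Conversely, every regular, slowly growing profile with this property has a modulation of relative size $o(1)$ that realizes any given symmetric Borel partition of the energy axis into absolutely continuous, singular continuous and point spectrum.

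---

Mott argued that a generic random potential cannot support localized and extended states at the same energies, so that the two must be divided by mobility edges [1]. Das, Ghosh and Khaymovich [2] proposed an exception: the $N\times N$ tridiagonal β-ensemble [3] with $\beta=N^{-\gamma}$. There the Hamiltonian changes with $N$, a state is called extended when its size grows with $N$, and the two kinds of states occupy different parts of the chain. If β is fixed and the chain is infinite, the coexistence disappears. The spectrum is then pure point for $\beta<2$ and singular continuous for $\beta\ge2$, with one decay exponent for all energies [4, 5]. In this Letter we ask whether one infinite chain of this type can have point and continuous spectrum in every energy interval, and which phase diagrams are possible at all.

A rigorous part of Mott's argument is known. In Anderson-type models the singular spectrum almost surely avoids the essential support of the absolutely continuous spectrum [6, 7]. This support is only known to be measurable, so the result does not produce mobility edges. In the standard examples with independent decaying disorder, the phases are intervals [8, 9]. Different spectral types in separate intervals also occur for unbounded Jacobi matrices [10] and quasiperiodic potentials [11]. Singular continuous spectrum embedded in absolutely continuous spectrum has been constructed for deterministic potentials [12]. Finally, Izrailev and Krokhin showed, in second-order perturbation theory, how to shape the localization length by correlating the disorder [13]; see also [14]. We use their idea, but put the structure into deterministic parameters and leave the disorder uncorrelated.

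The model acts on $\ell^2(\mathbb N)$ and has independent entries

$$
H_{n,n}=x_n\sim\mathcal N(0,1),\qquad H_{n,n+1}=H_{n+1,n}=y_n,\qquad \sqrt2\,y_n\sim\chi_{k_n},\qquad k_n=n\beta_n, \tag{1}
$$

where $\beta_n>0$ is deterministic. A constant $\beta_n$ gives the β-ensemble. Let $\mu$ be the spectral measure of the first site, and let $\Psi_E$ solve $H\Psi_E=E\Psi_E$ with $\Psi_E(1)=1$. We measure decay by

$$
W_n(E)=\sum_{n<j\le2n}\Psi_E(j)^2 .
$$

In the β-ensemble, $W_n=n^{1/2-1/\beta+o(1)}$ for $\mu$-almost every $E$ [4, 5]. Our first result says that no chain with the same asymptotic index is less localized.

**Theorem 1.** *Take any sequence $\beta_n>0$ in (1), and add any deterministic real sequence to the diagonal.*

*(a) If $\sum_n1/(n\beta_n)=\infty$, then almost surely there is no absolutely continuous spectrum.*

*(b) If $\limsup\beta_n\le\beta$ with $0<\beta<\infty$, then almost surely $W_n(E)\le n^{1/2-1/\beta+o(1)}$ for $\mu$-almost every $E$. In particular, the spectrum is pure point if $\beta<2$.*

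There is also a symmetry: the substitution $\Psi(n)\to(-1)^n\Psi(n)$ shows that $H$ and $-H$ in (1) are unitarily equivalent in law. Our main result says that there are no further restrictions. We fix a reference profile $\bar\beta_n>0$ of one of two kinds:

- **(i)** $\bar\beta_n=\beta$ is constant.
- **(ii)** $\bar\beta_n$ is nondecreasing, $\bar\beta_{n+1}/\bar\beta_n\to1$, $\bar\beta_n=n^{o(1)}$, and $\sum_n1/(n\bar\beta_n)<\infty$. In this case we put $1/\beta=0$.

**Theorem 2.** *Let $\lambda:\mathbb R\to[1/\beta,\infty]$ be an even Borel function. There is a deterministic sequence with $\beta_n/\bar\beta_n\to1$ for which the following hold almost surely.*

*(a) $\log W_n(E)/\log n\to\frac12-\lambda(E)$ for $\mu$-almost every $E$.*

*(b) The measure $\mu$ is pure point on $\{\lambda>\frac12\}$, singular continuous on $\{0<\lambda<\frac12\}$, and equivalent to Lebesgue measure on $\{\lambda=0\}$. In case (i) it is also singular continuous on $\{\lambda=\frac12\}$.*

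*(c) For each set $X$ listed in (b) and each open interval $I$, we have $\mu(X\cap I)>0$ if and only if $X\cap I$ has positive Lebesgue measure.*

*In case (i) one can take $k_n=n\beta+O(n^{1/3}\log n)$.*

Conversely, suppose that $\beta_n\to\beta\in(0,\infty)$ and that (a) holds for a deterministic Borel function $\lambda$. The averaged spectral measure is equivalent to Lebesgue measure (Appendix A). Theorem 1 and the symmetry therefore force $\lambda$ to be even and at least $1/\beta$ almost everywhere.

Now choose a symmetric Borel set such that both it and its complement have positive measure in every interval. Put $\lambda=\infty$ on the set and $\lambda=1/\beta$ off it.

**Corollary.** *Let $0<\beta<\infty$ and $\kappa>0$.*

1. *Some sequence $\beta_n\to\beta$ almost surely gives both eigenvalues and continuous spectrum in every interval if and only if $\beta\ge2$.*
2. *Some sequence $\beta_n\sim(\log n)^\kappa$ almost surely gives both eigenvalues and absolutely continuous spectrum in every interval if and only if $\kappa>1$.*

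*In both cases the eigenfunctions can be made to decay faster than any power.*

These chains have no mobility edge and no spatial separation of the two components. The local density of states at site $n$ is $\Psi_E(n)^2d\mu(E)$, so every site carries both components in every interval. The coexistence also survives the perturbation considered by Mott: adding a fixed square-summable sequence to the potential gives an equivalent Gaussian law, and so preserves every almost sure statement. In case (i), the change in $k_n$ is much smaller than the standard deviation $\sqrt{2k_n}$ of $2y_n^2$.

The proofs rest on three observations.

Firstly, a bond together with half of the disorder on each adjacent site produces an isotropic random step in $SL_2(\mathbb R)$. Such a step contracts a norm on homogeneous functions that every deterministic transfer matrix preserves, so no background can undo it. This method goes back to Kunz and Souillard [15]; see also [16, 17]. The norm estimate is a form of Herz's majorization principle [18]. Using its whole range of exponents gives the exact threshold $\beta=2$ (Appendix B).

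Secondly, since the hopping diverges, every fixed energy is eventually close to the local band center. A weak dimerization of the hopping then acts as a Bragg mirror, whose reflection coefficient is the Fourier transform of its envelope. We place one mirror in each spatial block and let its energy resolution improve slowly along the chain (Appendix C). Martingale estimates in the spirit of [9] give the prescribed decay (Appendix D).

Thirdly, the eigenvalues might still miss a prescribed set that has no interior. We exclude this by averaging over a common shift of the potential in a distant part of the chain (Appendix E).

To sum up, independence of the disorder and nearest-neighbor hopping do not imply the existence of mobility edges, even in infinite volume. In the class (1), point and continuous spectrum can be interlaced from the unitary value $\beta=2$ onward, and at no smaller limiting index. Our hopping profiles are designed and not monotone. We make no claim about finite-$N$ fractal dimensions, or about the spectral type on $\{\lambda=\frac12\}$ in case (ii).

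## Appendix A: Spectral preliminaries

In both theorems $\sum\min(1,k_n^{-1/2})=\infty$, and $\mathbb P(y_n^2\le k_n)\ge\frac12$. Hence $\sum1/y_n=\infty$ almost surely. By Carleman's criterion $H$ is essentially self-adjoint, and the first site is cyclic.

A *solution* is a sequence satisfying the eigenvalue equation at all sites $n\ge2$. The space of solutions does not depend on $x_1$. A nonzero solution $\psi$ is *subordinate* if $\sum_{j\le n}|\psi(j)|^2\big/\sum_{j\le n}|\tilde\psi(j)|^2\to0$ for every linearly independent solution $\tilde\psi$.

Let $G_n(z)$ be the Green function at site $n$ of the chain restricted to $\{n,n+1,\dots\}$. Put $r_n=-y_n^2G_{n+1}(E+i0)$. The *Weyl solution* is defined by $\psi(1)=1$ and $y_n\psi(n+1)=r_n\psi(n)$. We use three standard facts.

**(F1)** [19] For almost every $E$, all $r_n$ are finite and nonzero. The absolutely continuous part of $\mu$ is carried by $\{\operatorname{Im}r_1\ne0\}$. The singular part is carried by $\{r_1=E-x_1\}$, where $\Psi_E$ is the Weyl solution.

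**(F2)** [6] With all other entries fixed, $\int\mu(X)\,dx_1=|X|$ for Borel sets $X$. Thus $\mathbb E\mu$ is equivalent to Lebesgue measure, and a Lebesgue-null set that does not depend on $x_1$ is almost surely $\mu$-null.

**(F3)** [20] The singular part of $\mu$ is carried by the energies at which $\Psi_E$ is subordinate. The absolutely continuous part is equivalent to Lebesgue measure restricted to the energies with no subordinate solution. At almost every energy with a subordinate solution, the $r_n$ are real and the Weyl solution is subordinate.

Throughout, we split $x_n=x_n'+x_n''$ into independent $\mathcal N(0,\frac12)$ variables and write

$$
S(t)=\begin{pmatrix}1&0\\t&1\end{pmatrix},\qquad K(y)=\begin{pmatrix}0&1/y\\-y&0\end{pmatrix},\qquad J=K(1).
$$

## Appendix B: Universal bound on the decay

For $0<q<2$ and $p=2/q$, consider functions $F\ge0$ on $\mathbb R^2\setminus\{0\}$ with $F(cw)=|c|^{-q}F(w)$. Define

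$$
\|F\|^p=\int_0^\pi F(\cos\theta,\sin\theta)^p\,d\theta=\int_{\mathbb R}F(1,r)^p\,dr .
$$

This is the area of $\{F>1\}$, so it is invariant under $SL_2(\mathbb R)$. For a random $g\in SL_2(\mathbb R)$, put $P_gF(w)=\mathbb EF(g^{-1}w)$. Then $\|P_g\|\le1$, and $P_{gg'}=P_gP_{g'}$ for independent $g,g'$.

Let $g_k=S(x')K(y)S(x'')$, where $x',x''\sim\mathcal N(0,\frac12)$ and $\sqrt2\,y\sim\chi_k$ are independent. Put $N_q(k)=\|P_{g_k}\|^p$.

**Lemma 1.** *$N_q$ is nondecreasing, and $N_q(k)\le1-(1-q/2)/k+O(k^{-3/2})$ as $k\to\infty$.*

*Proof.* Conjugation by $\operatorname{diag}(a^{1/2},a^{-1/2})$ divides the arguments of $S$ and $K$ by $a$.

For $k<k'$, write $y=\sqrt B\,y'$ with $\sqrt2\,y'\sim\chi_{k'}$ and an independent beta variable $B\in(0,1)$. Condition on $B$ and take $a=\sqrt B$. The result has the law of $g_{k'}$ multiplied on both sides by independent Gaussian shears. Hence $N_q(k)\le N_q(k')$.

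Next take $a=\exp\mathbb E\log y$ and $\xi=\log(y/a)$. Then $g_k$ is conjugate to $hJ$, where

$$
h=S(x'/a)\operatorname{diag}(e^{-\xi},e^{\xi})\,S(-x''/a)^{T}.
$$

The three parameters are independent and centered. Their variances are $1/k$, $1/(2k)$ and $1/k$, up to $O(k^{-2})$.

Let $e=(\cos\theta,\sin\theta)$. The second derivatives of $|he|^{-q}$ at the identity in the three parameters are

$$
\tfrac14q(q+2)\sin^22\theta-q\cos^2\theta,\qquad q(q+2)\cos^22\theta-2q,\qquad \tfrac14q(q+2)\sin^22\theta-q\sin^2\theta .
$$

Taylor's formula therefore gives, uniformly in $e$,

$$
\mathbb E|h^{\pm1}e|^{-q}=1-\frac{q(2-q)}{4k}+O(k^{-3/2}). \tag{B1}
$$

Put $e'=h^{-1}e/|h^{-1}e|$. By Hölder's inequality,

$$
P_hF(e)^p\le\big(\mathbb E|h^{-1}e|^{-q}\big)^{p-1}\,\mathbb E\big[|h^{-1}e|^{-q}F(e')^p\big].
$$

Integrate over $\theta$, using $d\theta=|he'|^{-2}d\theta'$ and $|h^{-1}e|=|he'|^{-1}$. The last factor becomes $\int\mathbb E|he'|^{-(2-q)}F(e')^pd\theta'$. Applying (B1) with $q$ and with $2-q$ proves the bound. ∎

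**Lemma 2.** *Let $1<p<\infty$ and $0\le f\in L^p(\mathbb R)$. Let $f_t$ be the convolution of $f$ with $\mathcal N(0,t)$. Then*

$$
(\sup f_1)^{2p}\le C_p\|f\|_p^p\big(\|f\|_p^p-\|f_1\|_p^p\big).
$$

*Proof.* The heat equation gives $-\partial_t\|f_t\|_p^p=\frac12p(p-1)\int f_t^{p-2}(f_t')^2$. By Cauchy–Schwarz,

$$
\sup f_t^p\le\frac p2\int f_t^{p-1}|f_t'|\le\frac p2\Big(\int f_t^p\int f_t^{p-2}(f_t')^2\Big)^{1/2}.
$$

Square this and integrate over $0<t<1$. Both $\sup f_t$ and $\|f_t\|_p$ are nonincreasing in $t$. ∎

**Proof of Theorem 1.** Let $U_n$ be the added potential. By Fubini's theorem, we may fix an energy at which all $r_n$ are almost surely finite and nonzero. For the Weyl solution put $b_n=(\psi(n),y_n\psi(n+1))=\psi(n)(1,r_n)$. Then

$$
b_n=S(E-U_n-x_n)K(y_{n-1})\,b_{n-1}=T_nb_1 ,
$$

and $r_n$ is independent of $T_n$. After splitting each $x_j$, the product $T_n$ contains independent copies of $g_{k_2},\dots,g_{k_{n-1}}$, separated by deterministic shears. Thus

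$$
\|P_{T_n}\|^p\le\prod_{j=2}^{n-1}N_q(k_j). \tag{B2}
$$

*(a)* Take $q=1$, so that the norm comes from an invariant inner product. Lemma 1 gives $N_1(k)\le1-1/(4\max(k,k_0))$ for some $k_0$. Hence (B2) tends to zero.

For nonreal $\rho$, put $F_\rho(w)=|\operatorname{Im}\rho|^{1/2}/|w_2-\rho w_1|$, and let $F(w)=1/|w|$. All these functions have norm $\sqrt\pi$. Let $\Omega=\{\operatorname{Im}r_1\ne0\}=\{\operatorname{Im}r_n\ne0\}$. On $\Omega$, invariance of the determinant gives $F_{r_1}\circ T_n^{-1}=F_{r_n}$. By independence,

$$
\mathbb E\big[1_\Omega\langle F,F_{r_1}\rangle\big]=\mathbb E\big[1_\Omega\langle P_{T_n}F,F_{r_n}\rangle\big]\le\pi\|P_{T_n}\|\to0 .
$$

So $\mathbb P(\Omega)=0$, and (F1) proves (a).

*(b)* By the proof of (a), the $r_n$ are real. Fix a small $s>0$ and put $\Phi(w)=\mathbb E|T_n^{-1}w|^{-s}$. Lemma 1 and (B2), with exponent $s$, give

$$
\Gamma_n:=\int\Phi(1,r)^{2/s}dr\le Cn^{-(1-s)/\beta}.
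$$

By independence, $\mathbb E[|b_1|^{-s}/\Phi(b_n)]\le1$. So, outside an event of probability $n^{-s^2}$,

$$
\Phi(b_n)^{-2/s}\le n^{2s}|b_1|^2. \tag{B3}
$$

Now switch to an exponent $q$ close to 2, with $p=2/q$. Put $\Phi_n=\Phi^{q/s}$, so that $\|\Phi_n\|^p=\Gamma_n$. For $j>n$ define

$$
\Phi_j=P_{S(E-U_j-x_j)K(y_{j-1})}\Phi_{j-1},\qquad \Gamma_j=\|\Phi_j\|^p,\qquad \sigma_j=\sup_r\Phi_j(1,r).
$$

The function $\Phi_j(1,\cdot)$ is the convolution of $\mathcal N(0,1)$ with a function of $L^p$ norm at most $\Gamma_{j-1}^{1/p}$. Lemma 2 gives $\sigma_j^{2p}\le C\Gamma_{j-1}(\Gamma_{j-1}-\Gamma_j)$, and hence $\sum_{j>n}\sigma_j^{2p}\le C\Gamma_n^2$.

Homogeneity and independence give $\mathbb E[|\psi(j)|^q\Phi_n(b_n)]=\mathbb E\Phi_j(1,r_j)\le\sigma_j$. By the inequalities of Hölder and Markov, outside an event of probability $n^{-s}$,

$$
\Phi_n(b_n)\sum_{n<j\le4n}|\psi(j)|^q\le Cn^{s+1-1/(2p)}\,\Gamma_n^{1/p}.
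$$

Raise this to the power $p$, and use $\sum\psi^2\le(\sum|\psi|^q)^p$ and (B3):

$$
\sum_{n<j\le4n}\psi(j)^2\le C|b_1|^2\,n^{2s+ps+p-1/2-(1-s)/\beta}.
$$

The exponent tends to $\frac12-\frac1\beta$ as $s\to0$ and $p\to1$. Borel–Cantelli along $n=2^i$ gives the claimed bound for the Weyl solution, almost surely for almost every $E$. This solution does not depend on $x_1$, and $\mu$ is singular by (a). So (F1) and (F2) transfer the bound to $\Psi_E$ for $\mu$-almost every $E$. If $\beta<2$, the bound implies $\Psi_E\in\ell^2$. ∎

## Appendix C: Hopping amplitudes and block transfer matrices

Put $u=\lambda-1/\beta\ge0$. Choose $0\le h_i\in C_c^\infty(0,\infty)$, with $h_0=0$, such that for almost every $E>0$,

$$
h_i(E)^2\to3u(E),\qquad h_i(E)^2\le3u(E)\ \text{ for all large } i. \tag{C1}
$$

To obtain them, take simple functions supported in $[1/i,i]$ that increase to $\sqrt{3u}$. Let $h_i$ agree with the $i$th of these outside a set of measure $2^{-i}$, and apply Borel–Cantelli. Call $E\neq0$ *good* if (C1) holds at $|E|$.

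Let $f_i(t)=\frac1{2\pi}\int h_i(E)e^{-iEt}dE$. Choose $i(\ell)\to\infty$ so slowly that

$$
\sup_t\,(1+|t|)^5\big(|f_{i(\ell)}(t)|+|f'_{i(\ell)}(t)|\big)\le\log\ell .
$$

Define

$$
\omega_n=\sqrt{n\bar\beta_n/2},\qquad t_n=\sum_{j\le n}\omega_j^{-1},\qquad \Delta_\ell=\{n:\ell^3\le n<(\ell+1)^3\}.
$$

On the block $\Delta_\ell$, the variable $t_n$ covers an interval of length $\ell^{1/2-o(1)}$ with mesh $O(\ell^{-3/2})$. Let $\bar t_\ell$ be its midpoint. Take independent uniform phases $\Theta_\ell$, and for $n\in\Delta_\ell$ set

$$
m_n=\frac{2(-1)^n}{\sqrt\ell\,\omega_n}\operatorname{Re}\big[e^{i\Theta_\ell}f_{i(\ell)}(t_n-\bar t_\ell)\big],\qquad \operatorname{digamma}(k_n/2)=\log(\omega_n\omega_{n+1})+2m_n . \tag{C2}
$$

Then $k_n=2\omega_n\omega_{n+1}e^{2m_n}+O(1)$ and $m_n=O(n^{-2/3}\log n)$. This gives the asymptotics of $k_n$ stated in Theorem 2.

We prove the theorem almost surely in the phases and the disorder jointly. By Fubini's theorem, almost every fixed choice of phases then gives the required deterministic sequence.

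Given the phases, (C2) implies

$$
\eta_n:=\frac{y_n}{\sqrt{\omega_n\omega_{n+1}}}=e^{m_n+\xi_n},\qquad \mathbb E\xi_n=0,\qquad \operatorname{Var}\xi_n=\frac1{2k_n}+O(k_n^{-2}).
$$

Fix a good $E$. Constants may depend on $E$, and $\ell$ is assumed large. Put $\delta=\delta_\ell=\ell^{-1/2}\log\ell$, so that $\sum_{\Delta_\ell}|m_n|\le C\delta$ and $\sum_\ell\delta_\ell^3<\infty$. We write $O_r(\cdot)$ for a bound in $L^r$ that holds for each fixed $r\ge2$.

For a real solution $\psi$, define

$$
v_n=\Big(\sqrt{\omega_n}\,\psi(n),\ -\frac{y_{n-1}\psi(n-1)+x_n'\psi(n)}{\sqrt{\omega_n}}\Big).
$$

Almost surely $y_{n-1}/\omega_n\to1$ and $x_n'/\omega_n\to0$, so

$$
|v_n|^2\asymp\omega_n\big(\psi(n)^2+\psi(n-1)^2\big). \tag{C3}
$$

The eigenvalue equation becomes $v_{n+1}=A_nJS(E/\omega_n)v_n$, where

$$
A_n=S(-x'_{n+1}/\omega_{n+1})\operatorname{diag}(\eta_n^{-1},\eta_n)\,S(x_n''/\omega_n)^T .
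$$

Identify $\mathbb R^2$ with $\mathbb C$. Write $JS(E/\omega_n)=C_ne^{-i\kappa_n}C_n^{-1}$, where $2\cos\kappa_n=E/\omega_n$ and $C_n\in SL_2(\mathbb R)$ is a smooth function of $E/\omega_n$, equal to $I$ at zero. Let $\phi_n-\phi_{n-1}=\kappa_n$ and $z_n=e^{i\phi_{n-1}}C_n^{-1}v_n$. Then

$$
z_{n+1}=e^{i\phi_n}C_{n+1}^{-1}A_nC_ne^{-i\phi_n}z_n . \tag{C4}
$$

Let $M_\ell$ be the product of these maps over $\Delta_\ell$. The $M_\ell$ are independent. Each has determinant one, so it has the form

$$
M_\ell z=e^{i\vartheta}\,\frac{z+\zeta\bar z}{\sqrt{1-|\zeta|^2}},\qquad |\zeta|<1,\quad|\vartheta|\le\pi .
$$

**Lemma 3.** *The largest distance from $I$ of a partial product in $M_\ell$ is $O_r(\delta)$. Moreover, $\mathbb E\vartheta=O(\delta^2)$, each of $\mathbb E\zeta$, $\mathbb E\zeta^2$, $\mathbb E\vartheta\zeta$ is $O(\delta^3)$, and*

$$
s_\ell:=\mathbb E|\zeta|^2=\sum_{n\in\Delta_\ell}\frac1{n\bar\beta_n}+\frac{h_{i(\ell)}(|E|)^2}{\ell}+O(\delta^3). \tag{C5}
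$$

*Proof.* We use a general estimate. Let $X_n$ be independent matrices with $\sum\|\mathbb EX_n\|\le\epsilon$ and $\sum\|X_n-\mathbb EX_n\|_{L^r}^2\le\epsilon^2$, where $\epsilon$ is small. Their partial products $\Pi_n=(I+X_n)\Pi_{n-1}$ satisfy

$$
\max_n\|\Pi_n-I\|=O_r(\epsilon),\qquad \Pi_n-I-\sum_{j\le n}X_j=O_r(\epsilon^2). \tag{C6}
$$

Both bounds follow from the identity $\Pi_n-I=\sum_{j\le n}X_j\Pi_{j-1}$ and the inequalities of Burkholder and Minkowski.

Given the phases, (C6) applies to (C4) with $\epsilon=C\delta$. Monotonicity of $\omega_n$ gives $\sum_{\Delta_\ell}\|C_{n+1}-C_n\|=O(\ell^{-3/2})$. Linearizing $A_n$, we obtain

$$
\vartheta=-\frac12\sum_{\Delta_\ell}\Big(\frac{x_n''}{\omega_n}+\frac{x'_{n+1}}{\omega_{n+1}}\Big)+O_r(\delta^2),
$$

$$
\zeta=-\sum_{\Delta_\ell}m_ne^{2i\phi_n}+\sum_{\Delta_\ell}e^{2i\phi_n}\Big[-\xi_n+\frac i2\Big(\frac{x_n''}{\omega_n}-\frac{x'_{n+1}}{\omega_{n+1}}\Big)\Big]+O_r(\delta^2).
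$$

On the block, $2\phi_n=n\pi-E(t_n-\bar t_\ell)+c_\ell+O(\ell^{-5/2})$ with a deterministic $c_\ell$. The first sum in $\zeta$ is therefore a Riemann sum for a Fourier transform:

$$
\sum_{\Delta_\ell}m_ne^{2i\phi_n}=\ell^{-1/2}e^{ic_\ell-i\Theta_\ell\operatorname{sgn}E}\,h_{i(\ell)}(|E|)+O(\delta^3). \tag{C7}
$$

Given the phases, the square brackets are independent and centered. Their real and imaginary parts are independent, each with variance $1/(4\omega_n^2)$. They are uncorrelated with the summands of $\vartheta$. The last two statements hold up to errors

$$
O\big(\omega_n^{-2}-\omega_{n+1}^{-2}+|m_n|/n+n^{-2}\big),
$$

whose sum over the block is $O(\delta^3)$. Averaging over $\Theta_\ell$ gives (C5) and the bounds on $\mathbb E\vartheta$, $\mathbb E\zeta^2$ and $\mathbb E\vartheta\zeta$.

It remains to bound $\mathbb E\zeta$. Given the phases, $\mathbb EA_n=\operatorname{diag}(\mathbb E\eta_n^{-1},\mathbb E\eta_n)$. So the conditional mean of the $n$th factor in (C4) is a real scalar $1+O(1/n)$ times the map $z\mapsto z-m_ne^{2i\phi_n}\bar z$, up to errors with sum $O(\delta^3)$.

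In the product of these maps, terms of even degree in the $m_n$ are complex linear. Let $\tilde\zeta$ be the coefficient of $\bar z$ in $M_\ell z$. Its conditional mean is thus $-\sum m_ne^{2i\phi_n}+O(\delta^3)$, and (C7) gives $\mathbb E\tilde\zeta=O(\delta^3)$. Finally, $\zeta=\tilde\zeta-i\vartheta\zeta+O_r(\delta^3)$. ∎

## Appendix D: Decay of eigenstates

We prove Theorem 2(a) and (b). Fix a good $E$ and put $V_\ell=\sum_{j<\ell}s_j$. By (C1) and (C5),

$$
\frac{V_\ell}{\log\ell^3}\to\lambda(E),\qquad V_\ell\le\lambda(E)\log\ell^3+O(1). \tag{D1}
$$

Start a solution from a fixed nonzero vector at the beginning of a large block. Write $Z_\ell=z_{\ell^3}$ and $w=Z_\ell/\bar Z_\ell$. By Lemma 3 and Borel–Cantelli, almost surely $|v_n|\asymp|Z_\ell|$ for $n\in\Delta_\ell$, and the same holds for every other solution. We have

$$
\log\frac{|Z_{\ell+1}|^2}{|Z_\ell|^2}=\log\frac{|1+\zeta\bar w|^2}{1-|\zeta|^2}
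=2\operatorname{Re}(\zeta\bar w)+|\zeta|^2-\operatorname{Re}(\zeta^2\bar w^2)+O_r(\delta^3).
$$

Since $w$ is independent of $M_\ell$, Lemma 3 yields

$$
\log|Z_\ell|^2=V_\ell+\mathcal M_\ell+O(1). \tag{D2}
$$

Here $\mathcal M$ is a martingale whose increments are $O_r(\delta_\ell)$ and have conditional variance at most $C(s_\ell+\delta_\ell^3)$.

*Energies with $\lambda(E)=0$.* By (D1), $V_\ell$ is bounded, so $\mathcal M_\ell$ converges. Applying this to two independent solutions shows that the transfer matrices are bounded. They have determinant one, so $|v_n|\asymp1$ for every nonzero solution. By (C3), no solution is subordinate, and each has weight $n^{1/2+o(1)}$ on $(n,2n]$.

*Energies with $\lambda(E)>0$.* Now $V_\ell\to\infty$ and $\sum(s_\ell+\delta_\ell^3)/(1+V_{\ell+1})^2<\infty$. Martingale convergence and Kronecker's lemma give $\mathcal M_\ell=o(V_\ell)$. Hence $|Z_\ell|^2=e^{(1+o(1))V_\ell}$.

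Take a second solution with $\operatorname{Im}(\bar Z_\ell Z_\ell^*)=1$, and write $Z_\ell^*/Z_\ell=R_\ell+i|Z_\ell|^{-2}$. A direct computation gives

$$
R_{\ell+1}-R_\ell=|Z_\ell|^{-2}\operatorname{Re}\frac{-2i\zeta\bar w}{1+\zeta\bar w}.
$$

By Lemma 3, the last factor has conditional mean $O(\delta^3)$ and conditional second moment $O(s_\ell+\delta^3)$. For $0<\epsilon<1$, the series $\sum e^{(1-\epsilon)V_\ell}(R_{\ell+1}-R_\ell)$ therefore has almost surely summable conditional means and variances, because $\sum e^{-\epsilon V_\ell}(s_\ell+\delta_\ell^3)<\infty$. So it converges. Summation by parts gives $R_\ell\to R_\infty$ and $R_\ell-R_\infty=O(e^{-(1-\epsilon)V_\ell})$.

The solution $Z^\circ=Z^*-R_\infty Z$ then satisfies

$$
|Z_\ell^\circ|^2=|Z_\ell|^2(R_\ell-R_\infty)^2+|Z_\ell|^{-2}=e^{-(1+o(1))V_\ell}. \tag{D3}
$$

By (C3) and (D1), it is subordinate and has weight $n^{1/2-\lambda(E)+o(1)}$ on $(n,2n]$. It is square-summable if $\lambda(E)>\frac12$, and it is not if $\lambda(E)<\frac12$.

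*Energies with $\lambda(E)=\frac12$ in case (i).* By (C3) and (D1)–(D3), the squared $\ell^2$ norm of the subordinate solution is at least a positive random constant times $\sum\ell^{-1}e^{-\mathcal M_\ell}$.

Since $\sum\delta_\ell^4<\infty$, the supremum of the absolute increments of $\mathcal M$ is integrable. Such a martingale almost surely either converges or has $\liminf=-\infty$ [21]. So for some integer $a$ it is below $a$ infinitely often.

Here $s_\ell=O(1/\ell)$. By Doob's inequality, after each such visit $\mathcal M$ stays below $a+C$ throughout $[\ell,2\ell]$ with conditional probability at least $\frac12$. Each success adds a fixed positive amount to the series. By the conditional Borel–Cantelli lemma the series diverges, so the solution is not square-summable.

By Fubini's theorem, these conclusions hold almost surely for almost every $E$. They concern the space of solutions, so by (F2) they hold for $\mu$-almost every $E$. Now (F3) gives parts (a) and (b). ∎

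## Appendix E: Presence of every spectral component

The "only if" part of Theorem 2(c) follows from (F2), applied to intervals with rational endpoints. For $\{\lambda=0\}$, the "if" part is contained in (b). Using rational intervals again, it suffices to prove the following.

**Lemma 4.** *Let $X\subset\{\lambda>0\}$ be a bounded Borel set of good energies with $|X|>0$. Then $\mu(X)>0$ almost surely.*

*Proof.* **Step 1: the subordinate direction is equidistributed.** Fix $E\in X$ and put $w_\ell=Z_\ell^\circ/\overline{Z_\ell^\circ}$. This depends only on the $M_j$ with $j\ge\ell$, and

$$
w_\ell=\frac{e^{-2i\vartheta}w_{\ell+1}-\zeta}{1-\bar\zeta e^{-2i\vartheta}w_{\ell+1}} .
$$

Let $1\le\nu\le\ell^{1/10}$ be an integer. Expanding to second order in $(\vartheta,\zeta)$ and using Lemma 3 gives

$$
\mathbb Ew_\ell^\nu=\big(1-2i\nu\,\mathbb E\vartheta-2\nu^2\,\mathbb E\vartheta^2-\nu^2s_\ell\big)\,\mathbb Ew_{\ell+1}^\nu+O(\nu^3\delta^3).
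$$

The prefactor has modulus at most $1-s_\ell+O(\nu^2\delta^4)$. Since $\sum s_\ell=\infty$, iteration gives $|\mathbb Ew_\ell^\nu|\le C\nu^3\ell^{-1/2}\log^3\ell$.

The Erdős–Turán inequality bounds the discrepancy of $w_\ell$ by $C\big(1/\nu_0+\sum_{\nu\le\nu_0}|\mathbb Ew_\ell^\nu|/\nu\big)$. Taking $\nu_0=\lfloor\ell^{1/10}\rfloor$, we get for every arc

$$
\mathbb P(w_\ell\in\text{arc})\ge\frac{|\text{arc}|}{2\pi}-C\ell^{-1/10}. \tag{E1}
$$

**Step 2: a common shift of the potential.** Put

$$
n=\ell^3,\quad n_1=(\ell-\lfloor\ell^{9/10}\rfloor)^3,\quad \Lambda=\{n_1,\dots,n-1\},\quad L=\sum_{j\in\Lambda}\omega_j^{-1},\quad \tau=|\Lambda|^{-1/2}.
$$

Then $L=\ell^{7/5+o(1)}$ and $\tau L=\ell^{-1/20+o(1)}$. The mean $t$ of $(x_j')_{j\in\Lambda}$ has law $\mathcal N(0,\tau^2/2)$. It is independent of the deviations from the mean and of all other variables. Write $H_t$ for the operator as a function of $t$.

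Let $\mathcal G(E)$ be the event that, for all $|t|\le\tau$:

- all transfer matrices $v_i\mapsto v_j$ with $n_1\le i\le j\le n$ have norm at most 2;
- $y_j\le2\omega_{j+1}$ and $|x_j'|\le\omega_j$ for $j\in\Lambda$.

This event does not involve the actual value of $t$ or the direction $w_\ell$, and $\mathbb P(\mathcal G(E))\to1$. To see this, note that Lemma 3 gives $\mathbb EM_j-I=O(\delta^2)$ for the blocks in $\Lambda$. Since $\ell^{9/10}\delta^2\to0$, (C6) shows that their partial products tend to $I$ in probability. Partial blocks are controlled by a union bound, since $\ell\delta^4\to0$. Finally, the actual $|t|$ is at most $\tau\log\ell$ with probability tending to one. Moving it to any point of $[-\tau,\tau]$ changes the products by $O(\tau L\log\ell)\to0$, by Gronwall's inequality.

Let $P_\Lambda$ be the projection onto $\Lambda$, and put $Y(t)=\operatorname{Tr}\big(P_\Lambda1_X(H_t)\big)$. Since the first site is cyclic, $Y(t)>0$ implies $\mu(X)>0$.

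**Step 3: an upper bound on $Y$.** Fix $E_0\in X$. We claim that on $\mathcal G(E_0)$,

$$
Y(t)\le C_XL\qquad(|t|\le\tau). \tag{E2}
$$

Let $H_\Lambda$ be the restriction of $H_t$ to $\Lambda$. Since $X$ is bounded, $1_X(x)\le C_X\operatorname{Im}(x-E_0-i)^{-1}$. Decoupling $\Lambda$ is a perturbation of rank at most four, so

$$
Y(t)\le C_X\Big(8+\sum_{x\in\operatorname{spec}H_\Lambda}\frac1{1+(x-E_0)^2}\Big)
\le C_X\Big(8+\frac83\log\Big|\frac{\det(H_\Lambda-E_0-i)}{\det(H_\Lambda-E_0-i/2)}\Big|\Big).
$$

Let $\psi_z$ solve the equation at energy $z$ with $\psi_z(n_1-1)=0$ and $\psi_z(n_1)=1$. Up to a factor independent of $z$, the determinant $\det(H_\Lambda-z)$ equals $y_{n-1}\psi_z(n)$.

The reciprocal of $|y_{n-1}\psi_z(n)|$ is the modulus of the end-to-end Green function of $H_\Lambda$. Hence $|y_{n-1}\psi_z(n)|\ge\frac12$ at $z=E_0+i/2$. At $z=E_0+i$, Gronwall's inequality on $\mathcal G(E_0)$ bounds it by $n^Ce^{CL}$. As $\log n\ll L$, this proves (E2).

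**Step 4: a lower bound on $\int Y$.** We use the averaging argument of Birman and Solomyak [22]. For $\operatorname{Im}z>0$, the Schur complement formula gives

$$
P_\Lambda(H_t-z)^{-1}P_\Lambda=(Q(z)+t)^{-1},
$$

where $Q(z)$ does not depend on $t$ and has its eigenvalues in the lower half-plane.

Consider the measure $\int_{-\tau}^{\tau}\operatorname{Tr}\big(P_\Lambda1_{(\cdot)}(H_t)\big)dt$. The imaginary part of its Stieltjes transform is the sum of the angles that $[-\tau,\tau]$ subtends at these eigenvalues. This sum is bounded, so the measure is absolutely continuous. Its density is at least the number of eigenvalues of $Q(E+i0)$ in $(-\tau,\tau)$.

By (F3), for almost every $E\in X$ there is such an eigenvalue whenever $\Psi_E$ is subordinate for some $|t|<\tau$. Therefore

$$
\int_{-\tau}^{\tau}Y(t)\,dt\ge\big|\{E\in X:\ \Psi_E\text{ is subordinate for some }|t|<\tau\}\big|. \tag{E3}
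$$

Let $v_n$ be the vector associated with $\Psi_E$. Differentiating the transfer matrices gives

$$
\frac{d}{dt}\arg v_n=-\frac1{|v_n|^2}\sum_{j\in\Lambda}\Psi_E(j)^2 .
$$

On $\mathcal G(E)$ the right side is at most $-cL$, with an absolute constant $c>0$. So the direction of $z_n$ sweeps an arc of length at least $c\tau L$ as $t$ crosses $(-\tau,\tau)$. This arc is independent of $w_\ell$, and $\tau L\gg\ell^{-1/10}$. By (E1), for $\ell\ge\ell_0(E)$ it contains the subordinate direction with conditional probability at least $c'\tau L$, where $c'>0$ is absolute.

**Step 5: conclusion.** Let $\mathcal F_N$ be generated by the variables with site index at most $N$ and the phases of their blocks. For large $\ell$, it is independent of $t$, of $w_\ell$, and of the events $\mathcal G(\cdot)$. The density of $t$ on $[-\tau,\tau]$ is at least $c/\tau$. Using (E2), (E3) and Step 4,

$$
\begin{aligned}
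\mathbb P\big(\mu(X)>0\mid\mathcal F_N\big)
&\ge\frac{c}{C_X\tau L}\,\mathbb E\Big[1_{\mathcal G(E_0)}\int_{-\tau}^{\tau}Y\,dt\ \Big|\ \mathcal F_N\Big]\\
&\ge\frac{cc'}{C_X}\int_X\mathbb P\big(\mathcal G(E_0)\cap\mathcal G(E)\big)\,1_{\{\ell\ge\ell_0(E)\}}\,dE .
\end{aligned}
$$

As $\ell\to\infty$, the right side tends to $cc'|X|/C_X$, which is positive and does not depend on $N$. By Lévy's zero–one law, $\mu(X)>0$ almost surely. ∎

This completes the proof of Theorem 2.
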